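# The Matching Polyhedron and a Semidefinite Matrix of Order $2^{n/4+o(n)}$

Claude

*Autonomous unpublished manuscript*

The convex hull of the matchings in a graph with $n$ nodes is described exactly by linear equations together with one positive semidefinite matrix variable of order $2^{n/4+o(n)}$. Apart from the $o(n)$ term, this is the square root of the smallest size previously published. The exponent $1/4$ is shown to be best possible for certificates of the particular form used here.

## Section 1

A smaller exact description is given for the convex hull $C$ of the matchings in a graph with $n$ nodes. Edmonds' theorem (P) [1] describes $C$ by about $2^{n-1}$ linear inequalities, nearly all of them belonging to odd sets of nodes. We show that the odd-set inequalities can be replaced by linear equations and the requirement that one auxiliary matrix, of order $O(1.19^n)$, be positive semidefinite. No approximation is involved.

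Descriptions with auxiliary variables are called *lifts*, or extended formulations. Their systematic study goes back to Yannakakis [18]. For complete graphs, every linear lift of $C$ has size $2^{\Omega(n)}$, by a theorem of Rothvoss [14]. A recent preprint [13] proves the same for semidefinite lifts. The remaining question about size therefore concerns the base of the exponential.

The smallest published lift known to us, of either kind, is linear and has size $2^{n/2}$ times a polynomial, roughly $1.415^n$. It is due to Faenza, Fiorini, Grappe, and Tiwary [3], and is implicit in Kaibel, Pashkovich, and Theis [9]. It is stated for perfect matchings, and equation (6) below carries it over to $C$. Szusterman [17] treats $C$ directly, with base $1.5$. Kaniewski, Lee, and de Wolf [10] found a subexponential semidefinite factorization of a matrix close to the matrix of odd-set slacks, but that does not give a lift of $C$.

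From [3] and [9] we take the idea of covering all perfect matchings by bipartitions of the nodes. About $2^{n/2}$ bipartitions are needed. We assemble each of them from two halves, in the manner of Horowitz and Sahni [8], and we index the rows and columns of our matrix by the halves. Thus a bipartition occupies only an off-diagonal position. A square-root saving for the inner-product matrix appears in Lee, Wei, and de Wolf [12].

The main new step, in section 5, shows that this arrangement certifies that the number of edges leaving an odd set is at least one-half. Section 6 raises one-half to one. That such rounding can be done with polynomials of degree $O(\sqrt n)$ is due to Kurpisz, Potechin, and Wirth [11]. We give a short identity in the form we need.

Section 7 shows that no certificate of the same form has a smaller exponent. We do not prove this for arbitrary semidefinite lifts. Section 8 extends the construction to node capacities and to $T$-joins.

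## Section 2

Let $G$ be a simple graph with node set $V$ and edge set $E$, and let $n=|V|$. There is a real variable $x_e$ for each edge. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$, and let $\delta(S)$ be the set with exactly one end in $S$. For $F\subseteq E$, write $x(F)$ for the sum of the variables in $F$. Consider the inequalities

(1) $x_e\ge 0$, for each edge $e$;

(2) $x(\delta(v))\le 1$, for each node $v$;

(3) $x(E(S))\le (|S|-1)/2$, for each node set $S$ of odd size.

Theorem (P) of [1], which we use, says that their solution set is the convex hull $C$ of the 0,1-vectors of the matchings in $G$.

A *semidefinite lift of order $N$* of $C$ is a system of linear equations, in $x$ and the entries of a real symmetric $N\times N$ matrix $Y$, such that $x\in C$ if and only if the system has a solution $(x,Y)$ with $Y$ positive semidefinite.

A linear inequality can be imposed at the cost of one more row and column, whose diagonal entry holds the slack. Hence a linear description with $N$ inequalities is a semidefinite lift of order $N$. As is customary, size is measured by the order. The number of scalar variables, and of independent equations, may be quadratic in it.

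**THEOREM (S):** *For every simple graph with $n$ nodes, the matching polyhedron $C$ has a semidefinite lift, with rational coefficients, of order*
$$O\!\left(2^{n/4}\,(3n)^{\sqrt n}\right).$$

The same bound holds for perfect matchings, by requiring equality in (2).

Adding an isolated node changes the bound only by a constant factor. We therefore assume through section 7 that $n=2m$ is even.

## Section 3

We first reduce the theorem to an identity among functions of an odd set. The reduction is the easy half of the factorization theorem of [6] and [7].

Let $\Omega$ be the family of odd subsets of $V$. For each node $v$, let $z_v$ be the function on $\Omega$ which is 1 when $v\in S$ and 0 otherwise. By a *polynomial* on $\Omega$ we mean a polynomial in the $z_v$.

Let $\phi_1,\dots,\phi_N$ be functions from $\Omega$ into a real inner-product space, and let $L$ be their linear span. Call a real function on $\Omega$ a *sum of squares from $L$* if it is a finite sum $\sum_i\|f_i(S)\|^2$ with every $f_i\in L$.

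Let $\Gamma_S$ be the Gram matrix of $\phi_1(S),\dots,\phi_N(S)$, and write $\Gamma\cdot Y$ for the trace of $\Gamma Y$. If $f_i$ has coefficient column $c_i$ with respect to the $\phi$'s, then

(4) $\sum_i\|f_i(S)\|^2=\Gamma_S\cdot Y$, where $Y=\sum_i c_ic_i^{\mathsf T}$.

This $Y$ is positive semidefinite and does not depend on $S$.

Suppose that, for each matching in $G$, the slack in (3), regarded as a function of $S$, is a sum of squares from $L$. Then $C$ is described by (1), (2), and

(5) $x(E(S))+\Gamma_S\cdot Y=(|S|-1)/2$ for all $S\in\Omega$, with $Y$ positive semidefinite.

Indeed, (5) implies (3), because $\Gamma_S\cdot Y\ge0$. Conversely, by (4) every matching vector extends to a solution of (5), and by convexity so does every point of $C$. The resulting lift has order $N+|E|+n$.

A *pairing* is a partition $M$ of $V$ into $m$ pairs, which need not be edges of $G$. A set $S$ *cuts* a pair if it contains exactly one of its nodes. For a pair $e=uv$ put $y_e=(z_u-z_v)^2$, and put
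$$k=\sum_{e\in M}y_e .$$
Thus $k(S)$ is the number of pairs of $M$ which $S$ cuts.

Extend any matching $M_0$ in $G$ to a pairing $M$. The size of $S$ is $k(S)$ plus twice the number of pairs of $M$ inside $S$. Hence the slack of $M_0$ in (3) is

(6) $\displaystyle \frac{k-1}{2}+\sum_{uv\in M\setminus M_0}(z_uz_v)^2.$

The last sum is easily provided for. We adjoin one orthogonal coordinate to the inner-product space, and we adjoin to the $\phi$'s the square-free monomials of degree at most two, placed in that coordinate. This increases $N$ by at most $n^2$. It remains to treat $k-1$.

## Section 4

Theorem (S) follows from section 3 and the next statement.

**THEOREM (K):** *There are $N=O(2^{n/4}(3n)^{\sqrt n})$ vector-valued functions on $\Omega$, with rational Gram matrices $\Gamma_S$, whose span $L$ has the following property. For every pairing $M$ there are finitely many functions $f_{e,i}\in L$, $e\in M$, such that*

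(a) $k-1=\sum_{e\in M}\sum_i\|f_{e,i}\|^2$ *on $\Omega$;*

(b) $f_{e,i}(S)=0$ *unless $S$ cuts $e$.*

Property (b) is not needed for theorem (S). It is the subject of section 7.

The proof occupies this section and the next two. Divide $V$ into fixed halves $V_1$ and $V_2$, each with $m$ nodes. Sign vectors $a\in\{\pm1\}^{V_1}$ and $b\in\{\pm1\}^{V_2}$ together give a sign to each node. Say that $(a,b)$ *splits* $M$ if the two nodes of every pair of $M$ receive opposite signs. We need the following fact.

(7) There are lists $A\subseteq\{\pm1\}^{V_1}$ and $B\subseteq\{\pm1\}^{V_2}$, each with at most $\lceil 2n\ln n\rceil\,\lceil 2^{n/4}\rceil$ members, such that every pairing is split by some member of $A\times B$.

**PROOF:** Let $\ell=\lceil 2^{m/2}\rceil$. Choose $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ independently and uniformly. Fix $M$, and let $X$ be the number of $(i,j)$ for which $(a_i,b_j)$ splits $M$. The mean of $X$ is $\mu=\ell^2 2^{-m}\ge1$.

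If $M$ has $c$ pairs inside $V_1$, it also has $c$ inside $V_2$, and $c\le m/2$. Condition on the event that $(a_i,b_j)$ splits $M$. For $j'\ne j$, the probability that $(a_i,b_{j'})$ splits $M$ is then $2^{-(m-c)}\le 2^{-m/2}$, because only the $c$ pairs inside $V_1$ are already taken care of. The same bound holds for $(a_{i'},b_j)$ with $i'\ne i$. If both indices differ, the probability is $2^{-m}$. Hence
$$\mathbf E X^2\le \mu\,(1+2\ell\,2^{-m/2}+\ell^2 2^{-m})=\mu(1+\sqrt\mu)^2\le4\mu^2 .$$
By the Cauchy–Schwarz inequality, $X>0$ with probability at least $1/4$.

Make $\lceil 2n\ln n\rceil$ independent trials, and collect all the $a$'s into $A$ and all the $b$'s into $B$. The probability that $M$ remains unsplit is at most $(3/4)^{2n\ln n}<n^{-n/2}$. There are at most $n^{n/2}$ pairings, so some outcome splits them all. This proves (7).

Fix such lists from now on.

## Section 5

For $a\in A$ and $b\in B$ define integer-valued functions on $\Omega$ by
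$$\alpha_a=\sum_{v\in V_1}a_vz_v,\qquad \beta_b=\sum_{v\in V_2}b_vz_v .$$
The sum $\alpha_a+\beta_b$ has the parity of $|S|$, so it is always odd. We shall express half its reciprocal as the inner product of two unit vectors, one not involving $b$ and the other not involving $a$.

Define a sequence $g$ on the integers by
$$g(j)=\frac1{2j}\ \ (j\text{ odd}),\qquad g(0)=\sqrt{1-\pi^2/16},\qquad g(j)=0\ \ (j\text{ even},\ j\neq0).$$
The sum of $j^{-2}$ over all odd integers is $\pi^2/4$, so $\sum_j g(j)^2=1$.

Our inner-product space consists of the square-summable real sequences indexed by the integers. Let $p_a(S)$ be the sequence with 1 in position $\alpha_a(S)$ and 0 elsewhere. Let $q_b(S)$ be the sequence whose $j$th term is $g(j+\beta_b(S))$. Then on all of $\Omega$,

(8) $\displaystyle \|p_a\|=\|q_b\|=1,\qquad \langle p_a,q_b\rangle=\frac1{2(\alpha_a+\beta_b)} .$

The other inner products are rational too. Clearly $\langle p_a,p_{a'}\rangle$ is 0 or 1. The difference $\beta_{b'}-\beta_b$ is an even integer $2c$. If $c=0$ then $\langle q_b,q_{b'}\rangle=1$, and otherwise the sum telescopes:
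$$\langle q_b,q_{b'}\rangle=\frac1{8c}\sum_{j\text{ odd}}\Big(\frac1j-\frac1{j+2c}\Big)=0 .$$

Now let $M$ be a pairing, and choose $(a,b)\in A\times B$ which splits it. Write $p=p_a$, $q=q_b$, and $w=\alpha_a+\beta_b$. For each $e=uv$ in $M$, where $u$ is the node with sign $+1$, put $s_e=z_u-z_v$. Then
$$s_e^2=y_e^2=y_e,\qquad s_ey_e=s_e,\qquad \sum_{e\in M}s_e=w .$$
By (8), $\|s_ep-y_eq\|^2=2y_e-s_e/w$. Summing over $M$ gives

(9) $\displaystyle 2k-1=\sum_{e\in M}\|s_ep-y_eq\|^2$ on $\Omega$.

The point of (9) is that $p$ and $q$ enter each vector additively. To contain these vectors for all pairings, a linear space needs a number of generators proportional to $|A|+|B|$ rather than to $|A|\,|B|$.

## Section 6

We now pass from $2k-1$ to $k-1$. Let $D=\lceil\sqrt{2m}\,\rceil$, let $T_D$ be the Chebyshev polynomial of degree $D$, and put
$$\rho(t)=\frac{m\,\big(1-T_D(1-2t/m)\big)}{2D^2\,t}.$$
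This is a polynomial of degree $D-1$. When $t=m\sin^2\theta$, its value is $(\sin D\theta)^2/(D\sin\theta)^2$. Hence $\rho(0)=1$, and for $0\le t\le m$,

(10) $0\le\rho(t)\le1$ and $t\rho(t)\le m/D^2\le 1/2$.

The polynomial $1-(t-1)(2t-1)\rho(t)^2$ vanishes at $t=0$. Write it as $t\sigma(t)$, where $\sigma$ has degree $2D-1$. Multiplying by $t-1$, we get the identity

(11) $t-1=(t-1)^2\rho(t)^2\,(2t-1)+t(t-1)\,\sigma(t).$

The polynomial $\sigma$ is nonnegative on $[0,m]$. For $0\le t\le1$ we have $(t-1)(2t-1)\le1$ and $\rho(t)^2\le1$. For $1\le t\le m$ we have, by (10),
$$(t-1)(2t-1)\rho(t)^2\le2t^2\rho(t)^2\le 1/2.$$
Thus $t\sigma(t)\ge0$ throughout, and $\sigma(0)\ge0$ by continuity.

The Markov–Lukács theorem [16, theorem 1.21.1] says that a polynomial of degree $2D-1$ which is nonnegative on $[0,m]$ has the form

(12) $\sigma(t)=t\,F_1(t)^2+(m-t)\,F_2(t)^2$,

with real polynomials $F_1$ and $F_2$ of degree at most $D-1$.

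For each $e\in M$, we take as the functions $f_{e,i}$ the following:

(13) $(k-1)\,\rho(k)\,(s_ep-y_eq)$;

(14) $s_e\,s_{e'}\,s_{e''}\,F_1(k)\,p$ and $s_e\,s_{e'}\,(1-y_{e''})\,F_2(k)\,p$, for all $e',e''\in M$ with $e'\ne e$.

Each of them vanishes when $s_e=0$. Thus (b) is verified.

By (9), the squared lengths of the functions (13) add up to $(k-1)^2\rho(k)^2(2k-1)$. For the functions (14), observe that
$$\sum_{e}\sum_{e'\ne e}y_ey_{e'}=k(k-1),\qquad \sum_{e''}y_{e''}=k,\qquad \sum_{e''}(1-y_{e''})^2=m-k .$$
By (12), their squared lengths add up to $k(k-1)\sigma(k)$. By (11), the total is $k-1$. Thus (a) is verified.

Since $k$ has degree two, every function in (13) and (14) is a combination of $p$ and $q$ whose coefficients are polynomials of degree at most $d=2D+2$. Accordingly, let the $\phi$'s be all products of a square-free monomial of degree at most $d$ with one of the $p_a$ $(a\in A)$ or $q_b$ $(b\in B)$. They do not depend on $M$. By section 5, every entry of $\Gamma_S$ is 0, 1, or $1/(2j)$ for an odd integer $j$ with $|j|\le n$.

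Since $d\le2\sqrt n+4$, the number of monomials is
$$\sum_{i\le d}\binom ni\le n^{d/2}\big(1+n^{-1/2}\big)^n\le n^{\sqrt n+2}\exp(\sqrt n).$$
Multiplying by $|A|+|B|$ and using (7), we obtain $N=O(2^{n/4}(3n)^{\sqrt n})$. The polynomial factors are absorbed because $\exp(1)<3$. Theorems (K) and (S) are proved.

The one large matrix can be traded for many smaller ones. Fix $0\le\lambda\le1/4$, and divide $A$ and $B$ into groups of at most $\lceil2^{\lambda n}\rceil$ members. A given pairing uses only one group from each list. Give each pair of groups its own orthogonal copy of the sequence space. Then $\Gamma_S$ is block diagonal, and $Y$ may be taken so too. This gives a lift with $2^{(1/2-2\lambda)n+o(n)}$ blocks, each of order at most $2^{\lambda n+o(n)}$.

## Section 7

By (4), properties (a) and (b) give an identity of the form

(15) $\displaystyle k(S)-1=\sum_{e\in M}y_e(S)\;\Gamma_S\cdot Y_{M,e}$,

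in which all the matrices are positive semidefinite. In words, each part of the slack is charged to a pair which is actually cut. We show that no identity of this form can have a smaller exponent, however its matrices are chosen. Comparing averages over different values of $k$ is also basic to [14].

**THEOREM (L):** *Let $n=4h+2$, with $h\ge1$. Suppose positive semidefinite matrices $\Gamma_S$ and $Y_{M,e}$ satisfy (15) for every pairing $M$ and every set $S$ of $n/2$ nodes. Then the linear span of the matrices $\Gamma_S$ has dimension at least $2^{n/2}/n^7$.*

In particular their order is at least $2^{n/4}/n^{7/2}$. If they have a common block-diagonal form, the squares of the block orders add up to at least $2^{n/2}/n^7$. Thus the whole trade-off in section 6 has the best exponents obtainable from (15).

**PROOF:** Let $\Delta$ be the dimension in question. Here $m=2h+1$. The functions $f_{M,e}(S)=\Gamma_S\cdot Y_{M,e}$ all lie in one space of dimension $\Delta$. By (15), $0\le f_{M,e}(S)\le m$ whenever $S$ cuts $e$.

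Fix $M$ and an integer $j$ with $0\le j\le h$. Average (15) over the sets $S$ of $m$ nodes for which $k(S)=2j+1$. Each pair is cut by the fraction $(2j+1)/m$ of these sets. Hence
$$\frac1m\sum_{e\in M}\mathbf E\big[f_{M,e}\mid y_e=1,\ k=2j+1\big]=1-\frac1{2j+1}.$$
Multiply by $(-1)^j\binom hj$ and sum over $j$. The right side becomes $-\int_0^1(1-t^2)^h\,dt$, whose absolute value is at least $1/(h+1)$.

Average also over $M$, and separate the terms according to the ordered pair $(u,v)$ for which $e=uv$, $u\in S$, and $v\notin S$. For at least one ordered pair, the corresponding average has absolute value at least $1/(h+1)$. Fix that pair.

Now $M$ consists of $uv$ and a pairing $M'$ of the other $4h$ nodes, and $S$ consists of $u$ and a set $U$ of $2h$ of those nodes. Write $f_{M'}(U)$ for $f_{M,uv}(S)$. Give functions of $U$ the inner product of the uniform probability distribution. The fraction of sets $U$ which cut exactly $2j$ pairs of $M'$ is
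$$\pi_j=\binom{2h}{2j}\,4^j\binom{2h-2j}{h-j}\Big/\binom{4h}{2h}.$$
On those sets define $K_{M'}(U)=(-1)^j\binom hj/\pi_j$. The choice of $(u,v)$ says that

(16) $\big|\,\mathbf E_{M'}\langle f_{M'},K_{M'}\rangle\,\big|\ge 1/(h+1).$

We claim that $K_{M'}$ is orthogonal to every polynomial of degree less than $2h$. It suffices to consider a square-free monomial in the variables $\zeta_i=2z_i-1$. For each pair $e=ii'$ of $M'$, put $\xi_e=(\zeta_i+\zeta_{i'})/2$, which is $0$ or $\pm1$. Average the monomial over interchanges of nodes within pairs. A single factor $\zeta_i$ becomes $\xi_e$, and a factor $\zeta_i\zeta_{i'}$ equals $2\xi_e^2-1$. Next average over permutations of the pairs.

The result is a symmetric polynomial in the $\xi_e$ of degree less than $2h$. It is therefore a combination of products of power sums, each product having total degree less than $2h$. The odd power sums vanish, because $|U|=2h$. The even ones all equal $2h-2j$. So the average of the monomial, over the sets cutting $2j$ pairs, is a polynomial in $j$ of degree less than $h$. Its $h$th difference is zero, which is the claim.

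We use one standard fact about the symmetric group (see [4] and [5]). Among real functions on the $2h$-subsets of a $4h$-set, those orthogonal to all polynomials of degree less than $2h$ form an irreducible representation $W$, and
$$\dim W=\binom{4h}{2h}-\binom{4h}{2h-1}=\frac1m\binom{4h}{2h}.$$

The operator $f\mapsto\mathbf E_{M'}\langle f,K_{M'}\rangle K_{M'}$ is self-adjoint, has its range in $W$, and commutes with permutations of the nodes. Hence it is a scalar $\kappa$ times the orthogonal projection onto $W$. Taking traces gives $\kappa=\|K_{M'}\|^2/\dim W$, the norm being the same for all $M'$.

Use $\binom hj^2\le\binom{2h}{2j}$, and $\binom{2i}{i}\ge4^i/m$ for $i\le h$. Then
$$\|K_{M'}\|^2=\sum_{j=0}^h\binom hj^2\Big/\pi_j\le(h+1)\,m\,4^{-h}\binom{4h}{2h},$$
so $\kappa\le m^3\,4^{-h}$.

Let $\Pi$ be the orthogonal projection onto the span of the functions $f_{M'}$. Its rank is at most $\Delta$, so $\mathbf E_{M'}\|\Pi K_{M'}\|^2\le\kappa\Delta$. Since $\|f_{M'}\|\le m$, inequality (16) and the Cauchy–Schwarz inequality give
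$$m^{-2}\le(h+1)^{-2}\le m^2\,\mathbf E_{M'}\|\Pi K_{M'}\|^2\le m^5\,4^{-h}\Delta .$$
Therefore $\Delta\ge2^{m-1}/m^7\ge2^{n/2}/n^7$, and theorem (L) is proved.

## Section 8

Theorem (S) extends to integer capacities on the nodes. The exponent then depends only on the number of odd capacities.

Let each node $v$ of a simple graph $G$ have a nonnegative integer capacity $d_v$. Polyhedron I of [1, section 8] is defined by $x\ge0$, by $x(\delta(v))\le d_v$ for each node, and by

(17) $x(E(S))\le(d(S)-1)/2$, whenever $d(S)=\sum_{v\in S}d_v$ is odd.

It is the convex hull of its integer points; see [15, chapter 31].

For an even set $T$ of nodes, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. The *$T$-join polyhedron* is the convex hull of the $T$-joins plus the nonnegative orthant. By Edmonds and Johnson [2], it is defined by $x\ge0$ and by $x(\delta(S))\ge1$ whenever $|S\cap T|$ is odd.

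**THEOREM (S′):** *Let $G$ be a simple graph with $n$ nodes, and let $t\ge1$. Polyhedron I, when exactly $t$ capacities are odd, and the $T$-join polyhedron, when $|T|=t$, have semidefinite lifts of order*
$$O\!\left(n^2+2^{t/4}(3t)^{\sqrt t}\right).$$

**PROOF:** First let $x$ be any nonnegative integer vector on the edges, regarded as a multigraph, whose set of odd-degree nodes is $T$. Decompose it into circuits and $|T|/2$ paths. The ends of the paths form a pairing $M$ of $T$.

For a path $v_0,\dots,v_r$ we have
$$\sum_{i=1}^{r}y_{v_{i-1}v_i}-y_{v_0v_r}=2\sum_{i=1}^{r-1}(z_{v_i}-z_{v_0})(z_{v_i}-z_{v_{i+1}}).$$
Each product on the right is 0 or 1, and so equals its own square. Each edge $uv$ of a circuit contributes the square $(z_u-z_v)^2$ to $x(\delta(S))$. Thus $x(\delta(S))-1$ equals $k(S\cap T)-1$ plus a sum of squares of polynomials of degree at most two.

Apply theorem (K) to the node set $T$, and adjoin the $O(n^2)$ monomials of degree at most two as in section 3. On the sets $S$ with $|S\cap T|$ odd, $x(\delta(S))-1$ is then a sum of squares from one space of the stated dimension. That space does not depend on $x$.

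For the $T$-join polyhedron, the lift is
$$x\ge x'\ge0,\qquad x'(\delta(S))-1=\Gamma_S\cdot Y\quad(|S\cap T|\text{ odd}),$$
with $Y$ positive semidefinite. It is exact by the argument of section 3.

For polyhedron I, adjoin a new node $o$, joined to every node of $G$. Extend each integer point $x$ by giving edge $ov$ the value $d_v-x(\delta(v))$. The odd-degree nodes of the extended vector are those of odd capacity, together with $o$ when $t$ is odd. This set $T$ does not depend on $x$ and has at most $t+1$ members.

If $S\subseteq V$ and $d(S)$ is odd, then $|S\cap T|$ is odd, and twice the slack in (17) equals $x(\delta(S))-1$ in the extended graph. The argument of section 3 now applies with (17) in place of (3). This proves theorem (S′).
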